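# The Windy Postman Problem on Graphs with Half-Integral Relaxations

Claude

*Autonomous unpublished manuscript*

The usual linear programming relaxation of the *windy postman problem* is half-integral, but it can lose this property when the odd-cut constraints are added. Let $O(G,l,b)$ be the strengthened relaxation for a graph $G$ with integer lower bounds $l\ge0$ on the edges and integer demands $b$ at the vertices. Zaragoza Martínez (2005) showed that it is integral for all $l$ and $b$ exactly when $G$ has no $K_4$ minor. We prove that it is half-integral for all $l$ and $b$ exactly when $G$ has none of three minors: the prism, $K_{3,3}$ with an edge added inside one class, and the 2-sum of two copies of $K_4$. For the original problem ($l=1$, $b=0$) on any connected graph, we also prove that every half-integral solution of the strengthened relaxation can be rounded to a tour at a loss of a factor $6/5$. The worst integrality gap of that problem on graphs without the three minors is exactly $6/5$.

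**Keywords:** windy postman problem, half-integral polyhedra, excluded minors, integrality gap

## Contents

1. Preliminaries
2. The Windy Postman Problem
3. Windy Postman Half-Ideal Graphs
4. Series and Parallel Extensions
5. The Excluded Minors
6. Rounding Half-Integral Points
7. Conclusions

## 1 Preliminaries

Loops and parallel edges are allowed in a graph $G=(V,E)$. Each edge $e$ gives two opposite arcs $e^+$ and $e^-$, and we split a vector $x$ on the arcs into $x^+,x^-\in\mathbb R^E$. The cut of $S\subseteq V$ is $\delta(S)$. For $f\in\mathbb R^E$, let $\partial f\in\mathbb R^V$ be the net inflow when each arc $e^+$ carries $f_e$. We write $y(S)=\sum_{i\in S}y_i$ and identify edge sets with their incidence vectors. A vector $x$ is *half-integral* if $2x$ is integral, and a polyhedron is *half-integral* if all its extreme points are.

A *$T$-join* is an edge set whose vertices of odd degree are exactly those of $T$. Let $\mathcal J(G,T)$ be the convex hull of the $T$-joins.

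**Theorem 1 (Edmonds and Johnson)** *Let $T\subseteq V$.*

1. *If $s\in\mathbb R^E_+$ and $s(\delta(S))\ge1$ whenever $|S\cap T|$ is odd, then $s\ge\sigma$ for some $\sigma\in\mathcal J(G,T)$.*
2. *$\mathcal J(G,T)$ is described by $0\le\tau\le1$ and*
$$\tau(\delta(S)\setminus Y)+|Y|-\tau(Y)\ge1\quad\text{for all } S\subseteq V,\ Y\subseteq\delta(S)\text{ with }|S\cap T|+|Y|\text{ odd}.\tag{1}$$
3. *Let $G$ be loopless. For each $v$ in a set $U\subseteq V$, take one equation $\sum_{e\in\delta(v)}\pm\tau_e=\beta_v$, where the signs are arbitrary and the integer $\beta_v$ is odd exactly when $v\in T$. The points of $\mathcal J(G,T)$ satisfying these equations form an integral polytope.*

Part 1 is from Edmonds and Johnson (1973). Parts 2 and 3 are cases of their theorem on bidirected graphs (Edmonds and Johnson, 1970; Schrijver, 2003, Chapter 36). Indeed, give each $v\notin U$ the equation $\tau(\delta(v))-2w_v=|T\cap\{v\}|$, with a new variable $w_v\ge0$. Every column now has two entries $\pm1$ or a single entry $-2$. For such a system, their theorem says that the equations, the bounds, and (1) describe the convex hull of the integer solutions. It remains to project out $w$.

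The *prism* consists of the triangles $u_1u_2u_3$ and $w_1w_2w_3$ and the three edges $u_iw_i$. The graph $K_{3,3}^+$ consists of all nine edges $u_iw_j$ and the edge $u_1u_2$. The graph $K_4\oplus K_4$ is formed by gluing two copies of $K_4$ along an edge and deleting that edge. We use the following result of Dirac (1963).

**Theorem 2 (Dirac)** *A simple 3-connected graph with no prism minor is a wheel, $K_5$, $K_5\setminus e$, or a graph $K_{3,p}$ with $p\ge3$ and up to three edges added inside a class of size three.*

## 2 The Windy Postman Problem

In the *windy postman problem*, the arcs of a connected graph have nonnegative costs, and we seek a cheapest closed walk using each edge in at least one direction. The problem goes back to Minieka (1979) and is NP-hard by a result of Guan (1984).

Let $l\in\mathbb Z_+^E$ and $b\in\mathbb Z^V$, with $b(V)=0$. Call $S\subseteq V$ *odd* when $b(S)+l(\delta(S))$ is odd. Following Zaragoza Martínez (2005), let $O(G,l,b)$ be the polyhedron defined by

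$$\partial(x^+-x^-)=b,\tag{2}$$
$$x^++x^-\ge l,\tag{3}$$
$$(x^++x^--l)(\delta(S))\ge1\quad\text{for all odd }S,\tag{4}$$
$$x\ge0.\tag{5}$$

The integer solutions of (2), (3), and (5) satisfy the *odd-cut constraints* (4). We denote their convex hull by $P(G,l,b)$. When $G$ is connected, the integer points of $O(G)=O(G,1,0)$ are the windy postman tours. Grötschel and Win (1992) showed how to optimize over $O(G)$ in polynomial time. Our starting points are results of Win (1987, 1989) and Zaragoza Martínez (2005, 2008).

**Theorem 3 (Win)** *For $l=1$ and $b=0$, the polyhedron defined by (2), (3), and (5) is half-integral.*

**Theorem 4 (Zaragoza Martínez)** *$O(G,l,b)$ is integral for all $l$ and $b$ if and only if $G$ has no $K_4$ minor.*

Corberán et al. (2006) introduced the zigzag inequalities to cut off certain half-integral points. Corberán et al. (2012) described the convex hull of the tours for graphs with at most four vertices and ten edges. For general graphs, Raghavachari and Veerasamy (1999) gave a $3/2$-approximation algorithm.

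Theorems 3 and 4 suggest a question that seems not to have been considered: on which graphs does half-integrality survive the odd-cut constraints, for all $l$ and $b$? We answer it in Theorem 14. In Theorem 15 we determine the worst loss in rounding a half-integral point.

## 3 Windy Postman Half-Ideal Graphs

Call $G$ *windy postman half-ideal*, or just *half-ideal*, if $O(G,l,b)$ is half-integral for all $l$ and $b$. This property passes to minors, by the argument that Zaragoza Martínez (2005) used for integrality.

**Theorem 5** *Let $G'$ be a minor of $G$. Every extreme point of $O(G',l',b')$ is the restriction of an extreme point of some $O(G,l,b)$, where $b=0$ if $b'=0$.*

**Proof.** It suffices to remove one edge $e$, since isolated vertices can be given demand zero. Extend $l'$ by $l_e=0$. The polyhedron $O(G\setminus e,l',b')$ is the face $x_{e^+}=x_{e^-}=0$ of $O(G,l,b')$.

If $e=uv$ is not a loop and is contracted, give $u$ the demand of the new vertex and give $v$ demand zero. Forgetting $e^+$ and $e^-$ maps $O(G,l,b)$ into $O(G/e,l',b')$. This map is onto: choose $x_{e^+}-x_{e^-}$ to satisfy (2), and take both values large. The preimage of an extreme point is therefore a nonempty face, which contains an extreme point. □

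We describe a point $x$ by its *net flow* $f=x^+-x^-$ and its *slack* $s=x^++x^--l$. Let $T$ be the set of vertices $v$ for which $\{v\}$ is odd. A set $S$ is odd exactly when $|S\cap T|$ is odd. Thus $x$ is feasible whenever $\partial f=b$, $|f|\le l+s$, and $s$ is a convex combination of $T$-joins. To *direct* $e=uv$ from $u$ to $v$ is to send a net flow $l_e+s_e$ that way, so that (5) is tight on the opposite arc.

**Lemma 6** *Let $k\ge3$, and let $G$ consist of a cycle $v_1\dots v_{2k}$, a tree on the vertices of odd index, and a tree on the vertices of even index. For some $l\ge1$, an extreme point of $O(G,l,0)$ has a component equal to $1+1/k$.*

**Proof.** Let $M_1\ni v_1v_2$ and $M_2$ be the two perfect matchings of the cycle. Put $l=k-1$ on $v_1v_2$ and $l=1$ on the rest of the cycle. Let $s=\frac1kM_1+(1-\frac1k)M_2$, and direct each cycle edge from $v_i$ to $v_{i+1}$. Each matching carries a total flow of $2k-1$, so this flow extends uniquely over the trees to a circulation $f$.

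Each tree has an even number of vertices at which the two cycle edges have even total $l$. We can therefore choose $l_e\ge\max(1,|f_e|)$ on the tree edges, with parities that make $T=V$. The resulting point is feasible.

The tight constraints $s_e=0$ on the trees and $s(\delta(v))=1$ force $s=\lambda M_1+(1-\lambda)M_2$. Conservation of flow between the trees gives $2k-2+k\lambda=k+k(1-\lambda)$, so $\lambda=1/k$. This determines the point, which is therefore extreme. The arc from $v_3$ to $v_4$ has value $1+1/k$. □

With $k=3$ and the paths $v_1v_5v_3$ and $v_4v_2v_6$ as trees, this graph is $K_4\oplus K_4$.

**Lemma 7** *Let $G$ be the prism or $K_{3,3}^+$. For some $l\ge1$, an extreme point of $O(G,l,0)$ has a component equal to $4/3$.*

**Proof.** For the prism take $l=1$, so that $T=V$. Let $M_i$ be the perfect matching formed by $u_iw_i$ and one edge of each triangle. Put $s=\frac13(M_1+M_2+M_3)$, direct both triangles in the cyclic order $1,2,3$, and put $f=0$ on the edges $u_iw_i$. This point is feasible.

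Constraint (4) is tight at the six vertices and at $\{u_1,u_2,u_3\}$. These equations force $s=\sum\lambda_iM_i$ with $\sum\lambda_i=1$. Conservation at the sets $\{u_i,w_i\}$ makes the $\lambda_i$ equal. The edges that were not directed form a forest, so their net flows are also determined. Hence the point is extreme.

For $K_{3,3}^+$ take $l=5$ on $u_1u_2$, $l=4$ on $u_1w_1$ and $u_2w_2$, and $l=1$ elsewhere. Then $T=\{u_1,u_2,u_3,w_3\}$, and the following are $T$-joins:
$$J_1=\{w_2u_1,w_2u_3,u_2w_3\},\quad J_2=\{u_2w_1,u_3w_1,w_3u_1\},\quad J_3=\{u_1u_2,u_3w_3\}.$$
Put $s=\frac13(J_1+J_2+J_3)$. Direct each listed edge except $u_3w_3$ from its first end to its second. Send a net flow of $8/3$ from $w_1$ to $u_1$ and from $u_2$ to $w_2$, and put $f=0$ on $u_3w_3$. This is a circulation, and the point is feasible.

The slack is zero on $u_1w_1$ and $u_2w_2$. Constraint (4) is tight at the four vertices of $T$, at $\{u_1,w_2\}$, and at $\{u_2,w_1\}$. These equations give $s_{w_2u_1}=s_{w_2u_3}$ and $s_{u_2w_1}=s_{u_3w_1}$, and then $s=\sum\lambda_iJ_i$ with $\sum\lambda_i=1$. Conservation at $\{u_3,w_3\}$ gives $\lambda_1=\lambda_2$, and at $\{u_2,w_2\}$ it gives $5+\lambda_3=4+3\lambda_1+\lambda_2$. Thus every $\lambda_i$ is $1/3$, and the point is extreme as before. □

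## 4 Series and Parallel Extensions

To prove half-integrality, we cover the extreme points of $O(G,l,b)$ by images of simpler polytopes.

For an integer $n$, let $\hat n=(n,\ n\bmod2)$. Let $\Gamma_m$ be the triangle with corners $\hat n$ for $n=m-1,m,m+1$. These triangles triangulate the strip $\mathbb R\times[0,1]$. Each point of $\Gamma_m$ equals $\mathrm E\,\hat\xi$ for a unique law of a random variable $\xi\in\{m-1,m,m+1\}$. We call it a *half point* if the three probabilities belong to $\{0,\frac12,1\}$. Equivalently, $(f,\rho)$ is a half point if $f+\rho$ and $f-\rho$ are integers.

Let $T_b$ be the set of vertices with $b_v$ odd. For $m\in\mathbb Z^E$, define the *cell*
$$C(G,b,m)=\{(f,\rho):\ \partial f=b,\ \ \rho\in\mathcal J(G,T_b),\ \ (f_e,\rho_e)\in\Gamma_{m_e}\text{ for all }e\in E\}.$$
A point of a cell is *halved* if every $(f_e,\rho_e)$ is a half point. We call $G$ *tame* if all extreme points of all its cells are halved.

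For an integer $a$, the *shift* $\hat n\mapsto\widehat{n+a}$ extends to an affine map of the strip that permutes the triangles and the half points. Shifting each edge $e$ by $-m_e$ takes $C(G,b,m)$ onto $C(G,b-\partial m,0)$, because the edges with $m_e$ odd form a $T_{\partial m}$-join. Thus tameness only needs to be checked for $m=0$.

**Lemma 8** *Every tame graph is half-ideal.*

**Proof.** Fix $l$ and $b$, and define $T$ as in Section 3. Given $\rho$, put $\sigma_e=\rho_e$ if $l_e$ is even and $\sigma_e=1-\rho_e$ otherwise. Then $\rho\in\mathcal J(G,T_b)$ if and only if $\sigma\in\mathcal J(G,T)$. Let $\Phi(f,\rho)$ be the vector $x$ with
$$x^+-x^-=f,\qquad x^++x^-=\max(|f|,\ l+\sigma).$$
This maps every cell $C(G,b,m)$ into $O(G,l,b)$.

At a corner $\hat n$, the value $l_e+\sigma_e$ is whichever of $l_e$ and $l_e+1$ has the parity of $n$. Hence $x_{e^+}$ and $x_{e^-}$ are integers there. Comparing values at the three corners of $\Gamma_{m_e}$, we see that throughout this triangle the maximum equals $l_e+\sigma_e$ if $|m_e|\le l_e$, equals $f_e$ if $m_e>l_e$, and equals $-f_e$ if $m_e<-l_e$. So $\Phi$ is affine on each cell and sends halved points to half-integral vectors.

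Let $x$ be an extreme point of $O(G,l,b)$, with net flow $f$ and slack $s$. By Theorem 1, there is $\sigma\in\mathcal J(G,T)$ with $\sigma\le s$. The corresponding pair $(f,\rho)$ lies in some cell $C$. The vector $d=x-\Phi(f,\rho)$ satisfies $d^+=d^-\ge0$, so $x\pm d$ are both feasible and $d=0$. Thus $x$ is a convex combination of images of extreme points of $C$. Being extreme, it is one of these images. □

**Lemma 9** *Graphs with one edge are tame, and a graph is tame if all its blocks are. Tameness is preserved by deleting an edge, subdividing an edge, and adding a parallel edge.*

**Proof.** A nonempty cell of a one-edge graph is a corner or a whole triangle. If $G$ is the union of two edge-disjoint graphs sharing at most one vertex, each nonempty cell of $G$ is a product of cells of those graphs. A cell of $G\setminus e$ is the face $(f_e,\rho_e)=\hat0$ of a cell of $G$.

*Series case.* Subdivide $e^+=(u,w)$ into $e_1^+=(u,v)$ and $e_2^+=(v,w)$. In a cell of the new graph, $(f_{e_2},\rho_{e_2})$ is the shift of $(f_{e_1},\rho_{e_1})$ by $-b_v$. Forget $e_2$, identify $e_1$ with $e$, and add $b_v$ to $b_w$. This maps the cell bijectively onto the points of a cell of $G$ for which $(f_e,\rho_e)$ also lies in a second triangle. Those points form a face, so its extreme points are halved.

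*Parallel case.* Replace $e$ by $e_1$ and $e_2$, both oriented like $e$. Let $p'=(f',\rho')$ be an extreme point of a cell $C'$ of the new graph. Choose a random $T_b$-join $J$ with mean $\rho'$. For $i=1,2$, choose $\xi_i$ with the law given by $(f'_{e_i},\rho'_{e_i})$, so that $\xi_i$ is odd exactly when $e_i\in J$. This is possible because both events have probability $\rho'_{e_i}$. Among all such joint laws, take one minimizing $\mathrm E\,\xi^2$, where $\xi=\xi_1+\xi_2$.

Suppose that two outcomes of positive probability have sums $a$ and $a'$ with $a-a'\ge3$. Then some $\xi_i$ is larger by 2 in the first outcome than in the second. Exchange these two values on equal small amounts of probability. All requirements still hold, while the sums become $a-2$ and $a'+2$, which lowers $\mathrm E\,\xi^2$. Hence the support $N$ of $\xi$ lies within three consecutive integers.

Replacing the coordinates of $p'$ at $e_1$ and $e_2$ by $\mathrm E\,\hat\xi$ at $e$ now gives a point $p$ of a cell of $G$. It lies in the face $C_N$ on which the law at $e$ is supported in $N$.

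Let $\pi$ assign to each $n\in N$ a pair $(n_1,n_2)$ in the support of $(\xi_1,\xi_2)$ with $n_1+n_2=n$. Applying $\pi$ to the law at $e$ defines an affine map $q\mapsto\pi(q)$ on $C_N$, which takes halved points to halved points. Its image lies in $C'$. To check the join condition, couple a random join for $q$ with the value $n$ at $e$, and replace $e$ by those $e_i$ for which $n_i$ is odd.

Finally, draw each $\pi(n)$ from the law of $(\xi_1,\xi_2)$ given $\xi=n$. Then $p'=\mathrm E\,\pi(p)$. So $p'$ is a convex combination of points $\pi(q)\in C'$ with $q$ extreme in $C_N$. It must equal one of them, and hence is halved. □

With corners in place of half points, Lemmas 8 and 9 also give a short proof of the sufficiency in Theorem 4.

## 5 The Excluded Minors

We next show that $K_5$, $K_{3,3}$, and the wheels are tame. Fix a simple graph $G$ and an extreme point $(f,\rho)$ of $C(G,b,0)$. In this cell the triangle conditions reduce to $|f|\le\rho$. We write $\mathcal J$ for $\mathcal J(G,T_b)$ and *join* for $T_b$-join. Let $F$ be the smallest face of $\mathcal J$ containing $\rho$.

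Call $e$ *loose* if $|f_e|<\rho_e$, and *taut* otherwise. The loose edges form a forest, since we could perturb $f$ in both directions around a loose cycle. The vertex sets of the components of this spanning forest are the *parts*. A part is *large* if it has more than one vertex.

Choose signs $\varepsilon_e$ with $f_e=\varepsilon_e\rho_e$ on the taut edges, and arbitrary signs on the loose edges. For $S\subseteq V$, put
$$h_S(\tau)=\tfrac12\big(\partial(\varepsilon\tau)(S)-b(S)\big),$$
where $\varepsilon\tau$ is the componentwise product. This affine function has coefficients $\pm\frac12$ on $\delta(S)$ and zero elsewhere, and it is an integer at every join. For each part $X$ we have $h_X(\rho)=0$. The sum of the functions $h_X$ over all parts is identically zero.

**Lemma 10** *With this notation:*

1. *$\rho$ is an extreme point of $L=\{\tau\in\mathcal J: h_X(\tau)=0\text{ for all parts }X\}$. In particular, the map $\tau\mapsto(h_X(\tau))_X$ is injective on $F$.*
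2. *If a part $X$ is a single vertex of degree three, then $h_X$ vanishes on $F$.*
3. *If $\rho$ is the midpoint of two joins, possibly equal, then $(f,\rho)$ is halved.*
4. *If $\rho$ lies on the segment between joins $J$ and $J'$, and $|h_X(J)-h_X(J')|\le2$ for all parts $X$, then $(f,\rho)$ is halved.*

**Proof.** For $\tau\in L$, the values $\varepsilon_e\tau_e$ on the taut edges extend uniquely over the loose forest to a flow $f(\tau)$ with $\partial f(\tau)=b$. This flow is affine in $\tau$, and $(f(\tau),\tau)$ lies in the cell when $\tau$ is near $\rho$. Hence $\rho$ is extreme in $L$. Since $\rho$ is in the relative interior of $F$, statement 1 follows.

In statement 2, the range of $h_X$ on the unit cube has length $3/2$, so $h_X$ takes at most two consecutive values on joins. The integer $h_X(\rho)=0$ is therefore its minimum or its maximum on $\mathcal J$.

In statement 3, $f_e\pm\rho_e$ is clearly an integer for taut $e$. For loose $e$, delete $e$ from the loose forest and let $S$ be the component containing one of its ends. As $e$ is the only loose edge in $\delta(S)$, we have $2h_S(\rho)=\pm(\varepsilon_e\rho_e-f_e)$. The left side is an integer, and $\varepsilon_e$ may be given either sign.

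In statement 4, we may assume that $\rho$ is not an end of the segment. By statement 1, some $h_X$ is not constant on the segment. Its values at the ends are integers of opposite signs, hence $1$ and $-1$. So $\rho$ is the midpoint. □

The set $(J\triangle J')\cap\delta(X)$ has even size. Hence the inequality in statement 4 holds for $X$ whenever this set has fewer than six edges.

**Lemma 11** *$K_5$ is tame.*

**Proof.** Let $B$ be the set of points of $\mathcal J$ satisfying $h_X=0$ for all singleton parts $X$. It is an integral polytope by Theorem 1. If there is at most one large part, then $L=B$ and $\rho$ is a join.

Otherwise there are exactly two large parts $X$ and $X'$, say with $|X|=2$. On $B$ we have $h_{X'}=-h_X$, so $L$ is cut out of $B$ by one equation. Thus $\rho$ is a join or lies on an edge $[J,J']$ of $B$. Lemma 10 finishes the proof unless $J\triangle J'$ contains all six edges of $\delta(X)$.

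In that case, take a 4-cycle $D$ alternating between $X$ and $X'$. It is a proper subset of $J\triangle J'$ and meets no singleton part. So $J\triangle D$ and $J'\triangle D$ are two other vertices of $B$ with the same midpoint as $J$ and $J'$. This is impossible for an edge of $B$. □

**Lemma 12** *$K_{3,3}$ is tame.*

**Proof.** There are at most three large parts, so $\dim F\le2$ by Lemma 10. A part with at most three vertices has at most five edges in its cut. If a part has more than three vertices, there is at most one other large part, and the functions of the large parts sum to zero on $F$. So every $h_X$ varies by at most 2 on $F$, and we are done if $\dim F\le1$.

Suppose that $\dim F=2$. Then the loose edges form a perfect matching, with parts $X_1,X_2,X_3$. The face $F$ projects injectively onto two coordinates, so it is a triangle or a parallelogram. In a parallelogram of $0/1$ vectors, adjacent sides have disjoint supports. These would contain two edge-disjoint cycles, which $K_{3,3}$ does not have. So $F$ is a triangle, with vertices $J_1,J_2,J_3$.

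The map $(h_{X_1},h_{X_2},h_{X_3})$ takes $F$ to a triangle in the plane of vectors with sum zero, and the origin is in its interior. Each coordinate takes both signs and varies by at most 2. Hence the vertices of the image are among the six permutations of $(1,0,-1)$. These six points form a regular hexagon, and only alternate vertices of it span a triangle with the origin in its interior.

Two joins with $h_{X_i}=1$ and $h_{X_i}=-1$ differ on all four edges of $\delta(X_i)$. We may therefore number the joins so that
$$D_i:=J_j\triangle J_k\supseteq\delta(X_i)\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.$$
Every edge lies in none or exactly two of the sets $D_i$. An edge between $X_j$ and $X_k$ thus lies in $D_j$ and $D_k$ only. A vertex of $X_i$ has one edge to $X_j$ and one to $X_k$. As $D_j$ and $D_k$ have even degrees, both contain the loose edge at this vertex. It follows that the sets $M_i=E\setminus D_i$ partition $E$ into three perfect matchings, and that $J_i=W\triangle M_i$ for $W=J_1\triangle M_1$.

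The other three perfect matchings $M_i'$ of $K_{3,3}$ also partition $E$. The joins $W\triangle M_i'$ have the same average as the joins $J_i$, so they too belong to $F$. This contradicts the fact that $F$ is a triangle. □

**Lemma 13** *Every wheel is tame.*

**Proof.** We use induction on the number $n$ of spokes. For $n=3$ the wheel is a subgraph of $K_5$, so let $n\ge4$. Call $e$ *fractional* if $0<\rho_e<1$.

If a taut spoke $e$ is not fractional, then $(f_e,\rho_e)$ is a corner. Fixing this corner gives a face that is a copy of a cell of $G\setminus e$. Since $G\setminus e$ is a subdivision of a smaller wheel, we are then done by Lemma 9. So assume that all taut spokes are fractional.

Let $r$ be the number of large parts that miss the hub. Lemma 10 gives $\dim F\le r$. If $r\le1$ and $\rho$ is not a join, then $F$ is an edge $[J,J']$. The set $J\triangle J'$ is a single cycle, by the exchange at the end of the proof of Lemma 11. This cycle meets the cut of the large part missing the hub in at most two spokes and two rim edges. On $F$, the function of the hub's part is the negative of the function of that part, so Lemma 10 applies.

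Now let $r\ge2$, and let $d$ be the number of fractional spokes. Spokes ending outside the hub's part are taut. Hence $d\ge2r\ge4$, and $d=2r$ only if each of the $r$ parts has exactly two vertices.

*A lower bound on $\dim F$.* For a rim vertex $v$, let $\Theta_v$ be the tetrahedron spanned by the $0/1$ vectors on $\delta(v)$ whose sum has the parity of $b_v$. It contains $\rho|_{\delta(v)}$. Fixing one coordinate at 0 or 1 gives an edge of $\Theta_v$, and all six edges arise in this way. Fixing two coordinates gives a vertex.

Thus $v$ meets zero, two, or three fractional edges. In the last two cases, the smallest face of $\Theta_v$ containing $\rho|_{\delta(v)}$ has its affine hull defined by the integer coordinates and at most one further equation. Let $A$ be the affine space of vectors that agree with $\rho$ on the non-fractional edges and satisfy these further equations.

Take $\tau\in A$ near $\rho$. Then $0\le\tau\le1$, and $\tau|_{\delta(v)}\in\Theta_v$ for each rim vertex $v$. Let $S$ be a set of rim vertices that spans no cycle of fractional edges. Follow each path of fractional edges in $S$, choosing a random vertex of each $\Theta_v$ with mean $\tau|_{\delta(v)}$, conditioned on the edge shared with the preceding vertex. This produces a random edge set with the correct parity at every vertex of $S$ and with mean $\tau$ on the edges meeting $S$. Hence $\tau$ satisfies (1) for $S$, and equivalently for its complement. The only inequalities left to check are those at the hub, and only if the whole rim is fractional.

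Suppose that the whole rim is fractional. An inequality (1) at the hub says that the vector of spoke values has $\ell_1$-distance at least 1 from a $0/1$ vector of the wrong parity. Two such $0/1$ vectors are at distance at least 2. If both inequalities were tight, $\rho$ would agree with both vectors on all but two spokes, contrary to $d\ge4$. So at most one is tight. Adding it as an equation to $A$, we obtain
$$\dim F\ge(n+d)-n-1\ge2r-1>r,$$
a contradiction.

The fractional rim edges therefore form $q$ disjoint paths, for some $q$, and $\dim F\ge\dim A$. If these paths have $N$ vertices in total, there are $N-q+d$ fractional edges and at most $N$ further equations. Both ends of each path have fractional spokes, so $d\ge2q$. Hence
$$r\ge\dim F\ge d-q\ge d/2\ge r.$$

*The case of equality.* We now have $d=2q=2r$ and $\dim F=q$. So the fractional edges form $q$ cycles that meet only at the hub. The joins agreeing with $\rho$ on all other edges arise from one of them by switching any subset of these cycles. They span a $q$-dimensional cube, which must be $F$. Identify $F$ with $[0,1]^q$, and $\rho$ with a point $t\in(0,1)^q$.

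Each of the $r$ parts $X$ has two vertices, so $|\delta(X)|=4$. On the cube, $h_X$ has an integer constant term and integer coefficients whose absolute values sum to at most 2. Since it vanishes at the interior point $t$, the equation $h_X=0$ is trivial or has one of the forms $t_i=\frac12$, $t_i=t_j$, and $t_i+t_j=1$. The centre of the cube satisfies all such equations. By Lemma 10, $\rho$ is the centre, and $(f,\rho)$ is halved. □

The reduction of (1) to vertex inequalities in this proof is also a case, through planar duality, of a theorem of Barahona and Mahjoub (1986). We can now describe the half-ideal graphs.

**Theorem 14** *For a graph $G$, the following are equivalent.*

*(a) $O(G,l,b)$ is half-integral for all $l$ and $b$.*

*(b) For every $l$, no extreme point of $O(G,l,0)$ has a component whose reduced denominator is divisible by 3.*

*(c) $G$ has no minor isomorphic to the prism, $K_{3,3}^+$, or $K_4\oplus K_4$.*

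*(d) Every block of $G$ that has an edge arises from a one-edge graph, a wheel, $K_{3,3}$, $K_5\setminus e$, or $K_5$ by subdividing edges and adding parallel edges.*

**Proof.** Clearly (a) implies (b). Theorem 5 and Lemmas 6 and 7 show that (b) implies (c). Lemmas 8, 9, and 11–13 show that (d) implies (a).

To derive (d) from (c), we use induction on the number of edges of a block $G$. After deleting parallel edges and suppressing vertices of degree two, we may assume that $G$ is simple and 2-connected, with minimum degree at least three.

Suppose that $\{u,v\}$ separates $G$ into two sides. Let $G'$ be either side together with the edge $uv$. This graph is 2-connected and has at least four vertices, and only the adjacent vertices $u$ and $v$ can have degree two. A simple $K_4$-minor-free graph on at least four vertices is a spanning subgraph of a 2-tree, so it has two nonadjacent vertices of degree at most two. Therefore $G'$ contains a subdivision $K$ of $K_4$.

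We claim that $G'$ has a $K_4$ minor with $uv$ as one of its edges. This is clear if $uv$ lies in $K$. Otherwise, by 2-connectivity, $uv$ lies on a path that meets $K$ exactly in its two distinct ends. Contract $K$ to $K_4$ while keeping those ends distinct, contract the path to $uv$, and delete the edge parallel to $uv$. This proves the claim. The minors found on the two sides combine into a $K_4\oplus K_4$ minor of $G$, a contradiction.

So $G$ is 3-connected and appears in Theorem 2. Among the graphs there that are built on $K_{3,p}$, all except $K_{3,3}$ have a $K_{3,3}^+$ minor. The remaining graphs are those in (d). □

## 6 Rounding Half-Integral Points

The next theorem holds on every graph. Its proof balances two solutions: one pays for traversing some edges in both directions, and the other pays for extra flow that makes room for a join. Balancing such solutions is the method of Frederickson (1979) and Raghavachari and Veerasamy (1999). Here half-integrality and the odd-cut constraints supply half of the required room at no cost.

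**Theorem 15** *Let $G$ be any graph, and let $x$ be a half-integral point of $O(G,l,b)$.*

1. *There is $y\in P(G,l,b)$ with $y\le\frac32x$.*
2. *If $b=0$, then $\frac43x\in P(G,l,0)$.*
3. *If $b=0$ and $l\ge1$, then $\frac65x\in P(G,l,0)$.*

*In each case there is an instance on $K_4$ or a subdivision of it, with nonnegative costs, in which every integer solution costs at least the stated multiple of the positive cost of $x$.*

**Proof.** Let $s$ be the slack of $x$. Let $H$ be the set of edges with $s_e=0$ whose two arcs have non-integer values. Write $x=x'+x''$, where $x''$ is $\frac12$ on the arcs of $H$ and zero elsewhere. For $e\notin H$, half-integrality gives $\lfloor x_{e^+}\rfloor+\lfloor x_{e^-}\rfloor\ge l_e$. So there is an integer vector $\omega$ with $0\le\omega\le x'$ and $\omega^++\omega^-=l-H$.

Let $S$ be a component of the spanning subgraph formed by the edges of positive slack. Since $s(\delta(S))=0$, the set $S$ is not odd. The total value of the arcs entering $S$ is $\frac12(l(\delta(S))+b(S))$, which is therefore an integer. Thus $|H\cap\delta(S)|$ is even, and $S$ contains an even number of vertices of odd degree in $H$. It follows that there is a set $J$ of edges, each with slack at least $\frac12$, such that $H\cup J$ has even degrees. Let $g\in\{0,\pm1\}^E$ be a circulation with support $H\cup J$.

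*Claim. Let $0<\theta\le1$. If $z\ge\omega$ satisfies (2), and $z_{e^+}+z_{e^-}\ge l_e+\theta$ for all $e\in J$, then $z+(2-\theta)x''\in P(G,l,b)$.*

For $e\in J$, write $\theta=\alpha_e+\beta_e$ with $0\le\alpha_e\le z_{e^+}-\omega_{e^+}$ and $0\le\beta_e\le z_{e^-}-\omega_{e^-}$. Add $g_e\alpha_e$ to $z_{e^+}$, and subtract $g_e\beta_e$ from $z_{e^-}$. For $e\in H$, introduce a new arc in the direction given by $g_e$, and put flow $\theta$ on it.

We have added the circulation $\theta g$. The resulting flow has demands $b$, is at least $\omega$ on the old arcs, and lies in $[0,1]$ on the new arcs. By the integrality of network flows, it is the mean of a random integer flow with the same properties.

If the new arc of $e$ carries 1 in this integer flow, move that unit to the old arc with the same direction. If it carries 0, add 1 to both $e^+$ and $e^-$. This gives an integer point of $P(G,l,b)$.

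Carry out the construction with $g$ or $-g$, each with probability $\frac12$. The changes on $J$ cancel in the mean, and each arc of $H$ gains $\theta/2+1-\theta$. This proves the claim.

Taking $z=x'$ and $\theta=\frac12$ gives $y=x'+\frac32x''\in P(G,l,b)$, which proves statement 1. If $b=0$, we can take $\theta=1$ and $z=2x'$. If also $l\ge1$, we can take $\theta=1$ and $z=\frac43x'$, because $\frac43(l_e+\frac12)\ge l_e+1$. Statements 2 and 3 now follow from
$$\tfrac43x=\tfrac23y+\tfrac13(2x'+x''),\qquad \tfrac65x=\tfrac25y+\tfrac35\left(\tfrac43x'+x''\right).$$

*Tightness for $b=0$.* We use the familiar fractional point on $K_4$. Put $l=a\in\{0,1\}$ on the cycle $v_1v_2v_3v_4$ and $l=1$ on its diagonals. Forward arcs of the cycle cost 1, backward arcs cost 12, and diagonal arcs cost 2. The point with value $a+\frac12$ on the forward arcs, zero on the backward arcs, and $\frac12$ on the diagonal arcs is feasible and costs $4a+6$.

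Consider an integer solution that uses no backward arc, and let $a+y_i$ be its value on the arc $v_iv_{i+1}$. The diagonals carry net flows $\alpha=y_1-y_4=y_2-y_3$ and $\beta=y_1-y_2=y_4-y_3$. Put $\gamma=|\alpha|+|\beta|$. Then $\max y_i-\min y_i=\gamma$ and $\sum y_i\ge2\gamma$. The diagonals are traversed at least $4-\gamma$ times in total. So the solution costs at least $4a+8$, as does any solution using a backward arc. The ratio is $4/3$ for $a=0$ and $6/5$ for $a=1$.

*Tightness for general $b$.* Subdivide each $v_iv_{i+1}$ by a vertex $w_i$. Put $b_{w_i}=1$, $b_{v_i}=-1$, and $l=0$ on the eight new edges. Arcs entering a vertex $w_i$ cost 0, arcs leaving it cost 12, and the diagonals are as before. The point with value $\frac12$ on the free arcs and the diagonal arcs, and zero elsewhere, is feasible and costs 4.

An integer solution avoiding the expensive arcs sends $y_i\in\{0,1\}$ from $v_i$ to $w_i$ and $1-y_i$ from $v_{i+1}$ to $w_i$. The formulas for $\alpha$ and $\beta$ still hold, and now $\gamma\le1$. So every integer solution costs at least 6. □

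## 7 Conclusions

A nonnegative cost function attains its minimum over $O(G)$ at an extreme point. Theorems 14 and 15 therefore determine the worst integrality gap on half-ideal graphs.

**Corollary 16** *Let $G$ be connected, with no prism, $K_{3,3}^+$, or $K_4\oplus K_4$ minor, and let $c\ge0$. Some windy postman tour costs at most $\frac65\min\{c^\top x:x\in O(G)\}$. The factor cannot be lowered for $G=K_4$.*

The same three minors govern Win's original polyhedron.

**Corollary 17** *Let $\mathcal G$ be a class of graphs closed under taking minors and adding parallel edges. Then $O(G)$ is half-integral for every $G\in\mathcal G$ if and only if $\mathcal G$ contains none of the prism, $K_{3,3}^+$, and $K_4\oplus K_4$.*

**Proof.** Sufficiency follows from Theorem 14. Conversely, let $G\in\mathcal G$ be one of the three graphs, and take $l\ge1$ from Lemma 6 or 7. Form $G'\in\mathcal G$ by replacing each edge $e$ with $l_e$ parallel edges. Summing over parallel arcs maps $O(G')$ onto $O(G,l,0)$. Since the image is not half-integral, neither is $O(G')$. □

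By Theorem 14(d), half-ideal graphs can be recognized in polynomial time. By Theorem 14(b), allowing all powers of two as denominators gives no further graphs. Outside this class the denominators are unbounded, even on planar graphs of treewidth three: in Lemma 6, take the paths $v_1v_3\dots v_{2k-1}$ and $v_2v_4\dots v_{2k}$ as the trees.

In those examples a cycle meets a minimal cut in $2k$ edges. We leave open whether the denominators of $O(G,l,b)$ are bounded in terms of the largest such intersection. We also do not know whether the factor $6/5$ holds for points of $O(G)$ that are not half-integral.

## References

F. Barahona and A. R. Mahjoub. On the cut polytope. *Math. Programming*, 36:157–173, 1986.

A. Corberán, I. Plana, and J. M. Sanchis. Zigzag inequalities: a new class of facet-inducing inequalities for arc routing problems. *Math. Programming*, 108:79–96, 2006.

A. Corberán, M. Oswald, I. Plana, G. Reinelt, and J. M. Sanchis. New results on the windy postman problem. *Math. Programming*, 132:309–332, 2012.

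G. A. Dirac. Some results concerning the structure of graphs. *Canad. Math. Bull.*, 6:183–210, 1963.

J. Edmonds and E. L. Johnson. Matching: a well-solved class of integer linear programs. In *Combinatorial Structures and their Applications*, pages 89–92. Gordon and Breach, 1970.

J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Math. Programming*, 5:88–124, 1973.

G. N. Frederickson. Approximation algorithms for some postman problems. *J. ACM*, 26:538–554, 1979.

M. Grötschel and Z. Win. A cutting plane algorithm for the windy postman problem. *Math. Programming*, 55:339–358, 1992.

M. G. Guan. On the windy postman problem. *Discrete Appl. Math.*, 9:41–46, 1984.

E. Minieka. The Chinese postman problem for mixed networks. *Management Sci.*, 25:643–648, 1979.

B. Raghavachari and J. Veerasamy. Approximation algorithms for the asymmetric postman problem. In *Proc. 10th ACM-SIAM Symposium on Discrete Algorithms*, pages 734–741, 1999.

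A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

Z. Win. *Contributions to Routing Problems*. PhD thesis, Universität Augsburg, 1987.

Z. Win. On the windy postman problem on Eulerian graphs. *Math. Programming*, 44:97–112, 1989.

F. J. Zaragoza Martínez. The windy postman problem on series-parallel graphs. In *EuroComb 2005*, DMTCS Proc. AE, pages 161–166, 2005.

F. J. Zaragoza Martínez. Series-parallel graphs are windy postman perfect. *Discrete Math.*, 308:1366–1374, 2008.
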